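# Following the ADMM to Fixed Accuracy: A $t^{3/4}$ Law for Deterministic Matrix–Vector Implementations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the alternating direction method of multipliers (ADMM) is applied to a convex model with a large least-squares term $\frac12\|Qx-q\|^2$, its cost is dominated by products with $Q$ and $Q^T$. We ask how many such products are needed to reproduce the iterates of the exact ADMM. Let $\gamma\ge1$ bound the scaled norm of $Q$, which is $\|Q\|/\sqrt\beta$ for the LASSO with penalty parameter $\beta$. Under standard rank and solvability assumptions and a compatible initialization, we propose a convergent inexact ADMM that stays within $\epsilon D$ of the exact trajectory at every iteration, where $D$ is the initial distance to a solution. For fixed $\epsilon$, its average work per iteration decays like $k^{-1/4}$, and $t$ iterations cost $\mathcal O(\gamma t^{3/4})$ products. This order is optimal. For $\epsilon\le1/40$, large $t$ and unrestricted dimension, every deterministic method that accesses $Q$ only through products needs $\Omega(\gamma t^{3/4})$ of them in the worst case to approximate the $t$-th iterate alone. If $t\le\gamma^2/1800$, the hard instances can be taken to be LASSO problems.

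**Keywords:** Convex programming; Alternating direction method of multipliers; LASSO; Inexactness criterion; Matrix–vector complexity

## 1 Introduction

We study the amount of linear algebra needed to implement the ADMM for the separable convex model

$$\min_{x,y}\ \tfrac12\|Qx-q\|^2+g(y)\quad\text{s.t.}\quad Ax+By=b. \tag{1.1}$$

Here $Q\in\mathbb R^{p\times n}$ is a large data matrix, $A$ has full column rank, and $g$ is closed, proper and convex. The main example is the LASSO, for which $A=I$, $B=-I$, $b=0$ and $g=\tau\|\cdot\|_1$. For $\beta>0$, let

$$\mathcal L_\beta(x,y,\lambda)=\tfrac12\|Qx-q\|^2+g(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

The exact ADMM, whose iterates we mark by hats, is

$$\begin{cases}\hat x^{k}=\arg\min_x\mathcal L_\beta(x,\hat y^{k-1},\hat\lambda^{k-1}),\\ \hat y^{k}\in\arg\min_y\mathcal L_\beta(\hat x^{k},y,\hat\lambda^{k-1}),\\ \hat\lambda^{k}=\hat\lambda^{k-1}-\beta(A\hat x^{k}+B\hat y^{k}-b).\end{cases} \tag{1.2}$$

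Put $G=Q(A^TA)^{-1}A^T/\sqrt\beta$ and let $\gamma\ge\max\{1,\|G\|\}$ be known. By the Woodbury identity, the $x$-subproblem reduces to a linear system with matrix $\hat H=I+GG^T$; see [2, 17]. We count the products with $Q$ and $Q^T$, and regard the $y$-subproblem and operations with $A$, $B$ and $(A^TA)^{-1}$ as free.

The closest earlier work is that of Yue, Yang, Wang and Yuan [17]. They prove convergence when each iteration reduces the residual of the Woodbury system by a fixed factor below $\sqrt2/(\sqrt2+\gamma)$. Their safe-guard number for the conjugate gradient (CG) method gives $\mathcal O(t\gamma\log(1+\gamma))$ products for $t$ iterations. Summable errors [5] keep the iterates near the exact ones, but the resulting bound on the inner work grows with the iteration counter. Relative error criteria [7] and schemes with a fixed number of inner steps [3, 12] are designed to secure convergence, and they still perform inner work at every iteration. Lower bounds are known for solving one linear system [4, 13] and for solving a saddle-point problem [14]. They do not determine the cost of the sequence (1.2), whose linear systems are strongly related to one another.

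On the synthetic datasets of [17], fewer than two CG steps per iteration on average give almost the same outer iteration counts as accurate solves. This raises a question that, to our knowledge, has not been studied: *how many products does it take to follow the exact ADMM, iterate by iterate?* An implementation that does so inherits the progress of (1.2) on each individual instance, down to the prescribed accuracy.

Let $D$ be the initial distance to a solution, as defined in (2.1). Under Assumption 2.1 below, we obtain three results.

1. We give an inexactness criterion under which the iterates converge to a solution and stay within $\epsilon D$ of the exact iterates for all time (Theorems 3.4 and 3.5).
2. The criterion can be met with $\mathcal O\big((\gamma\epsilon^{-1/2}+\gamma^{1/2}\epsilon^{-1})\,t^{3/4}\big)$ products for the first $t$ iterations (Theorem 4.3). In particular, the average number of products per iteration tends to zero.
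3. For $\epsilon\le1/40$ and $t$ above an absolute constant, every deterministic matrix–vector method needs $\Omega(\gamma t^{3/4})$ products on some instance of sufficiently large dimension. This holds for the LASSO when, in addition, $t\le\gamma^2/1800$ (Theorem 5.3).

The exponent arises as follows. The vectors $Q\hat x^k$ vary slowly enough that $\hat H$ may be shifted by a multiple of $\sqrt k$, which leaves about $\gamma k^{-1/4}$ inner steps. Conversely, about $\sqrt t$ slowly rotating modes can survive $t$ iterations, and determining the damping of each takes about $\gamma t^{1/4}$ products.

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 derives its safe-guard numbers and total cost. The lower bound is proved in Section 5, and Section 6 concludes.

## 2 Algorithm

We write $u=(y,\lambda)$ and use the seminorm $\|u\|_{\mathcal M}^2=\beta\|By\|^2+\|\lambda\|^2/\beta$. We call $u$ *admissible* if $B^T\lambda\in\partial g(y)$.

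**Assumption 2.1.** The matrix $A$ has full column rank, every $y$-subproblem has a minimizer, and the initial point $u^0$ is admissible. There is a KKT point $(x^\star,u^\star)$; that is, $u^\star$ is admissible, $Ax^\star+By^\star=b$ and $Q^T(Qx^\star-q)=A^T\lambda^\star$.

For the LASSO, only the admissibility of $u^0$ is a restriction, and $u^0=0$ satisfies it. As in [17], the initial data include a guess $\eta^0$ for $\eta^\star:=Qx^\star$. For any KKT point, we set

$$D^2=\|u^0-u^\star\|_{\mathcal M}^2+\|\eta^0-\eta^\star\|^2. \tag{2.1}$$

A *step from $u$ with input $\eta\in\mathbb R^p$* computes

$$\begin{cases}x=(\beta A^TA)^{-1}\big(Q^T(q-\eta)+A^T\lambda-\beta A^T(By-b)\big),\\ y^+\in\arg\min\mathcal L_\beta(x,\cdot,\lambda),\\ \lambda^+=\lambda-\beta(Ax+By^+-b).\end{cases} \tag{2.2}$$

The output $u^+$ is always admissible. The vector $e=Qx-\eta$ is the residual of the Woodbury system, and $e=0$ gives the exact step (1.2). Once $Q^T(q-\eta)$ is stored, further steps with the same input need no products.

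We therefore group the iterations into stages $I_j=\{k_{j-1}+1,\dots,k_j\}$ and use one input per stage. Given $\epsilon\in(0,1]$, let $\theta=\epsilon/25$, $\rho=4\gamma^2+\gamma/\theta$, $k_0=0$ and

$$d_j=\sqrt{1+\theta^2(k_{j-1}+9)}-1,\qquad m_j=\max\Big\{1,\Big\lfloor\sqrt{d_j/\rho}\Big\rfloor\Big\},\qquad k_j=k_{j-1}+m_j. \tag{2.3}$$

Let $E_j(\eta)=\sum_{k\in I_j}(Qx^k-\eta)$ be the total residual of $m_j$ consecutive steps from $u^{k_{j-1}}$ with input $\eta$. One evaluation of $E_j$ costs two products.

---

**Algorithm 1.** Inexact ADMM with decreasing inner work

**Require:** $u^0$, $\zeta_0=\eta^0$, $\beta$, $\gamma$ and $\epsilon$. For $j=1,2,\dots$:

1. Find $\eta_j$ such that
$$\big\|E_j(\eta_j)-d_j(\eta_j-\zeta_{j-1})\big\|\le\tfrac12d_j\|\eta_j-\zeta_{j-1}\|. \tag{2.4}$$
2. For $k\in I_j$, obtain $(x^k,u^k)$ by the step (2.2) from $u^{k-1}$ with input $\eta_j$.
3. Set $\zeta_j=\zeta_{j-1}+E_j(\eta_j)/d_j$.

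---

Section 4 shows how to carry out Step 1. The criterion and the update of $\zeta_j$ are of the hybrid proximal extragradient type of Solodov and Svaiter [16]. Auxiliary sequences that accumulate residuals appear in [6, 7], and skipping an expensive oracle is the idea of gradient sliding [11]. What is new here is the schedule (2.3), applied to the Woodbury variable, and the comparison with the exact trajectory.

We record some properties of the schedule. Both $d_j$ and $m_j$ are nondecreasing, $m_1=1$, and $4\theta^2\le d_1\le\frac92\theta^2$. With $d_0:=d_1$, we have

$$d_j^2+2d_j\le9\theta^2k\quad\text{for all }k>k_{j-1}, \tag{2.5}$$

$$d_j-d_{j-1}\le\tfrac18\min\{m_j,d_j\}, \tag{2.6}$$

$$4\gamma^2m_j^2\le d_j,\qquad\gamma m_j^2\le\theta d_j,\qquad8m_j\le d_{j-1}\qquad\text{if }m_j\ge2. \tag{2.7}$$

Indeed, $d_j^2+2d_j=\theta^2(k_{j-1}+9)$ gives (2.5). For $j\ge2$ we have $d_j-d_{j-1}\le\theta^2m_{j-1}/2$, where either $m_{j-1}=1$ or $m_{j-1}\le d_{j-1}$. This gives (2.6). Finally, (2.7) follows from $\rho m_j^2\le d_j$, $\rho\ge29$ and $d_{j-1}\ge\frac78d_j$.

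## 3 Convergence analysis

Assumption 2.1 is in force throughout this section.

### 3.1 Preliminaries

For a step (2.2), put $s=\sqrt\beta(Ax+By-b)$. Its first line then reads

$$Q^T(\eta-q)=A^T(\lambda-\sqrt\beta\,s). \tag{3.1}$$

**Lemma 3.1.** *Consider two steps (2.2), and let $\Delta$ denote the difference of corresponding quantities. Then*

$$\|\Delta u^+\|_{\mathcal M}^2\le\|\Delta u\|_{\mathcal M}^2-\|\Delta s\|^2-2\langle Q\Delta x,\Delta\eta\rangle, \tag{3.2}$$

$$\|\Delta u^+\|_{\mathcal M}\le\|\Delta u\|_{\mathcal M}+\gamma\|\Delta\eta\|. \tag{3.3}$$

*If the starting points are admissible, then also*

$$\|Q\Delta x\|\le\gamma\|\Delta u\|_{\mathcal M}+\gamma^2\|\Delta\eta\|,\qquad\|u^+-u\|_{\mathcal M}\le\|s\|. \tag{3.4}$$

*Proof.* Let $z=\lambda/\sqrt\beta+\sqrt\beta(By-b)$ and $v=\lambda/\sqrt\beta-\sqrt\beta(By-b)$. For two admissible points, monotonicity of $\partial g$ gives $\langle\Delta\lambda,B\Delta y\rangle\ge0$. Hence

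$$\|\Delta v\|\le\|\Delta u\|_{\mathcal M}\le\|\Delta z\|. \tag{3.5}$$

With $P_A$ the orthogonal projector onto the range of $A$, (2.2) gives

$$\sqrt\beta Ax=G^T(q-\eta)+P_Av,\qquad Qx=GG^T(q-\eta)+Gv,\qquad z^+=\lambda/\sqrt\beta-\sqrt\beta Ax=z-s .$$

These identities and (3.5) prove (3.4). Expanding the square, we obtain

$$\|\Delta z^+\|^2=\|\Delta u\|_{\mathcal M}^2-\|\Delta s\|^2-2\langle A\Delta x,\Delta\lambda-\sqrt\beta\Delta s\rangle .$$

By (3.1), the inner product equals $\langle Q\Delta x,\Delta\eta\rangle$. Applying (3.5) to the two outputs proves (3.2).

For (3.3), change $u$ and $\eta$ one at a time. If $\Delta\eta=0$, use (3.2). If $\Delta u=0$, use $\Delta z^+=G^T\Delta\eta$ and (3.5). □

The next lemma follows the monotonicity argument of He and Yuan [9], retaining the term contributed by the least-squares function. Write $\hat\eta^k=Q\hat x^k$.

**Lemma 3.2.** *The exact ADMM started at $u^0$ satisfies, for all $t\ge1$,*

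$$\|\hat u^t-u^\star\|_{\mathcal M}^2+\sum_{k=1}^t\Big(\|\hat s^k\|^2+2\|\hat\eta^k-\eta^\star\|^2\Big)\le\|u^0-u^\star\|_{\mathcal M}^2. \tag{3.6}$$

*Moreover,*

$$\sum_{k\ge1}k\,\|\hat\eta^{k+1}-\hat\eta^k\|^2\le\tfrac12D^2. \tag{3.7}$$

*Proof.* A KKT point is a constant exact trajectory with $s=0$. Summing (3.2) against it gives (3.6).

Put $a_k=\|\hat u^{k+1}-\hat u^k\|_{\mathcal M}^2$. By (3.4) and (3.6), $\sum_{k\ge0}a_k\le D^2$. Applying (3.2) to two consecutive steps gives $2\|\hat\eta^{k+1}-\hat\eta^k\|^2\le a_{k-1}-a_k$. Since $\sum_{k=1}^Kk(a_{k-1}-a_k)\le\sum_{k\ge0}a_k$ for every $K$, (3.7) follows. □

### 3.2 One stage

We compare Algorithm 1 with a reference trajectory $(\tilde u^k,\tilde\eta^k,\tilde s^k)$ of the exact ADMM. It will be either a KKT point or the trajectory started at $u^0$. Let $\bar\eta_j$ be the mean of $\tilde\eta^k$ over $I_j$, and put $\bar\eta_0=\bar\eta_1$. Define

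$$R_j=\|\eta_j-\zeta_{j-1}\|,\qquad S_j=\sum_{k\in I_j}\|s^k\|^2,\qquad\Pi_j=\sum_{k\in I_j}\|\tilde\eta^{k+1}-\tilde\eta^k\|^2,$$

$$\Phi_j=\|u^{k_j}-\tilde u^{k_j}\|_{\mathcal M}^2+d_j\|\zeta_j-\bar\eta_j\|^2,$$

$$X_j=\sum_{k\in I_j}\Big(\|s^k-\tilde s^k\|^2+\|\eta_j-\tilde\eta^k\|^2\Big)+\tfrac14d_jR_j^2 .$$

**Proposition 3.3.** *For every $j\ge1$,*

$$\Phi_j+X_j\le\Phi_{j-1}+\Big(\frac{2d_{j-1}^2}{m_j}+4d_{j-1}\Big)\|\bar\eta_j-\bar\eta_{j-1}\|^2+2\theta d_j\sqrt{S_j\Pi_j}. \tag{3.8}$$

*If $m_j\ge2$, then for every $k\in I_j$,*

$$\|u^k-\tilde u^k\|_{\mathcal M}\le\sqrt{\Phi_{j-1}}+\tfrac12\Big(\sqrt{\Phi_j}+\sqrt{X_j}\Big)+\theta d_j\sqrt{\Pi_j}. \tag{3.9}$$

*Proof.* Let $e^k=Qx^k-\eta_j$. By (3.4) and the Cauchy–Schwarz inequality, all $k,k'\in I_j$ satisfy

$$\|e^k-e^{k'}\|\le\gamma\sqrt{m_jS_j},\qquad\|\tilde\eta^k-\bar\eta_j\|\le\sqrt{m_j\Pi_j}. \tag{3.10}$$

We sum (3.2) over $I_j$, using $Qx^k-\tilde\eta^k=e^k+\eta_j-\tilde\eta^k$ and $\sum_{k\in I_j}(\tilde\eta^k-\bar\eta_j)=0$. This yields

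$$\begin{aligned}&\|u^{k_j}-\tilde u^{k_j}\|_{\mathcal M}^2+\sum_{k\in I_j}\Big(\|s^k-\tilde s^k\|^2+2\|\eta_j-\tilde\eta^k\|^2\Big)\\&\quad\le\|u^{k_{j-1}}-\tilde u^{k_{j-1}}\|_{\mathcal M}^2-2\langle E_j(\eta_j),\eta_j-\bar\eta_j\rangle+2\sum_{k\in I_j}\langle e^k-e^{k_j},\tilde\eta^k-\bar\eta_j\rangle .\end{aligned}$$

The last term vanishes if $m_j=1$. Otherwise, (3.10) and (2.7) bound it by $2\gamma m_j^2\sqrt{S_j\Pi_j}\le2\theta d_j\sqrt{S_j\Pi_j}$.

Since $E_j(\eta_j)=d_j(\zeta_j-\zeta_{j-1})$, the criterion (2.4) says that $\|\eta_j-\zeta_j\|\le R_j/2$. Therefore

$$\begin{aligned}-2\langle E_j(\eta_j),\eta_j-\bar\eta_j\rangle&=d_j\Big(\|\zeta_{j-1}-\bar\eta_j\|^2-\|\zeta_j-\bar\eta_j\|^2-R_j^2+\|\eta_j-\zeta_j\|^2\Big)\\&\le d_j\|\zeta_{j-1}-\bar\eta_j\|^2-d_j\|\zeta_j-\bar\eta_j\|^2-\tfrac34d_jR_j^2 .\end{aligned}$$

Put $P_j=\|\eta_j-\bar\eta_j\|$ and $\Delta_j=\|\bar\eta_j-\bar\eta_{j-1}\|$, so that $\|\zeta_{j-1}-\bar\eta_j\|\le P_j+R_j$. By (2.6) and Young's inequality,

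$$\begin{aligned}d_j\|\zeta_{j-1}-\bar\eta_j\|^2-d_{j-1}\|\zeta_{j-1}-\bar\eta_{j-1}\|^2&\le(d_j-d_{j-1})(P_j+R_j)^2+2d_{j-1}(P_j+R_j)\Delta_j\\&\le\tfrac34m_jP_j^2+\tfrac12d_jR_j^2+\Big(\frac{2d_{j-1}^2}{m_j}+4d_{j-1}\Big)\Delta_j^2 .\end{aligned}$$

Adding these estimates and using $m_jP_j^2\le\sum_{k\in I_j}\|\eta_j-\tilde\eta^k\|^2$ proves (3.8).

Next, (3.3) and (3.10) give

$$\|u^k-\tilde u^k\|_{\mathcal M}\le\sqrt{\Phi_{j-1}}+\gamma m_j\Big(P_j+\sqrt{m_j\Pi_j}\Big).$$

Here $P_j\le\|\zeta_j-\bar\eta_j\|+R_j/2\le(\sqrt{\Phi_j}+\sqrt{X_j})/\sqrt{d_j}$. Thus (3.9) follows from (2.7). □

If the reference is a KKT point, the last two terms of (3.8) vanish. Then $\Phi_j$ is nonincreasing and

$$\sum_jS_j\le\sum_jX_j\le\Phi_0\le D^2. \tag{3.11}$$

### 3.3 Distance to the exact trajectory and convergence

**Theorem 3.4.** *Let Assumption 2.1 hold and let $\epsilon\in(0,1]$. Start Algorithm 1 and the exact ADMM at the same $u^0$. Then, for all $k\ge1$,*

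$$\|u^k-\hat u^k\|_{\mathcal M}\le\epsilon D\qquad\text{and}\qquad\sqrt\beta\,\|A(x^k-\hat x^k)\|\le\epsilon D .$$

*Proof.* Take the exact trajectory from $u^0$ as the reference. By (3.6),

$$\|\eta^0-\hat\eta^1\|\le\|\eta^0-\eta^\star\|+\|u^0-u^\star\|_{\mathcal M}/\sqrt2\le\sqrt{3/2}\,D .$$

Hence $\Phi_0=d_1\|\eta^0-\hat\eta^1\|^2\le7\theta^2D^2$.

For $j\ge2$, any index of $I_j$ differs from any index of $I_{j-1}$ by at most $2m_j-1$. Thus $\|\bar\eta_j-\bar\eta_{j-1}\|^2\le(2m_j-1)(\Pi_{j-1}+\Pi_j)$. We also have

$$(2m_j-1)\Big(\frac{2d_{j-1}^2}{m_j}+4d_{j-1}\Big)\le5\big(d_{j-1}^2+2d_{j-1}\big),$$

directly if $m_j=1$, and by (2.7) otherwise. By (2.5) and (3.7), the second terms on the right of (3.8) therefore sum to at most $2\cdot45\theta^2\cdot D^2/2=45\theta^2D^2$.

The same two estimates give $\sum_jd_j^2\Pi_j\le\frac92\theta^2D^2$. The third term in (3.8) is at most $\theta^2S_j+d_j^2\Pi_j$, so by (3.11) these terms sum to at most $\frac{11}2\theta^2D^2$. Consequently,

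$$\Phi_j+\sum_{i\le j}X_i\le64\,\theta^2D^2\qquad\text{for all }j .$$

Using (3.9) when $m_j\ge2$, we obtain $\|u^k-\hat u^k\|_{\mathcal M}\le17\theta D$ for all $k$. Finally,

$$\sqrt\beta\|A(x^k-\hat x^k)\|\le\|s^k-\hat s^k\|+\|u^{k-1}-\hat u^{k-1}\|_{\mathcal M}\le25\theta D=\epsilon D .\qquad\square$$

The parameter $\epsilon$ does not limit the final accuracy of the algorithm.

**Theorem 3.5.** *Let Assumption 2.1 hold and let $\epsilon\in(0,1]$. Then there is a KKT point $(x^\infty,u^\infty)$ such that Algorithm 1 satisfies $x^k\to x^\infty$, $By^k\to By^\infty$ and $\lambda^k\to\lambda^\infty$.*

*Proof.* Take a KKT point as the reference. By (2.5), $\sum_jm_j/d_j\ge\sum_k(3\theta\sqrt k)^{-1}=\infty$. Thus (3.11) gives a subsequence along which $d_jX_j/m_j\to0$. Since $m_j^2\le d_j$ for large $j$, along this subsequence

$$m_jS_j\to0,\qquad d_j\|\eta_j-\eta^\star\|^2\to0,\qquad d_jR_j/m_j\to0 .$$

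Let $k=k_{j-1}+1$. By (2.4) and (3.10),

$$\|e^k\|\le\tfrac32d_jR_j/m_j+\gamma\sqrt{m_jS_j}\to0 .$$

Hence $s^k\to0$ and $Qx^k\to\eta^\star$. Since $\Phi_j$ is bounded and the range of $B$ is closed, we may also assume that $\|u^{k_{j-1}}-u'\|_{\mathcal M}\to0$ for some $u'$.

Let $(x^\infty,u^\infty)$ be the output of a step from $u'$ with input $\eta^\star$. By continuity, this step has $s=0$ and $Qx^\infty=\eta^\star$. By (3.3) and (3.4), $\|u^\infty-u'\|_{\mathcal M}=0$. Together with (3.1) and the admissibility of $u^\infty$, this shows that $(x^\infty,u^\infty)$ is a KKT point.

Now use this point as the reference. Along the subsequence,

$$\Phi_{j-1}\le\|u^{k_{j-1}}-u^\infty\|_{\mathcal M}^2+2d_j\big(\|\eta_j-\eta^\star\|^2+R_j^2\big)\to0 .$$

By monotonicity, the whole sequence $\Phi_j$ tends to zero, and so does $X_j$. Then (3.9) gives $\|u^k-u^\infty\|_{\mathcal M}\to0$. Finally, $Ax^k=s^k/\sqrt\beta-By^{k-1}+b\to Ax^\infty$, and $A$ has full column rank. □

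## 4 Safe-guard numbers and total cost

We now show how to meet (2.4). In the two propositions below, $d=d_j$ and $\zeta=\zeta_{j-1}$.

### 4.1 Stages with one iteration

If $m_j=1$, then $E_j(\zeta+\xi)=E_j(\zeta)-\hat H\xi$. The criterion asks for an approximate solution of

$$(\hat H+dI)\,\xi=E_j(\zeta) \tag{4.1}$$

whose residual has norm at most $\frac d2\|\xi\|$. We apply MINRES [15] from $\xi=0$. Its $i$-th iterate minimizes the residual norm over the $i$-th Krylov subspace.

**Proposition 4.1.** *If $m_j=1$, MINRES meets (2.4) after at most*

$$n_{\max}(d)=\Big(2+\log_3\big(1+\tfrac1d\big)\Big)\sqrt{3+\frac{3\gamma^2}{1+d}}$$

*steps. The stage costs at most $2n_{\max}(d)+4$ products.*

*Proof.* The spectrum of $\hat H+dI$ lies in $[1+d,L]$, where $L=1+d+\gamma^2$. Let $l=\lceil\sqrt{3L/(1+d)}\rceil$, let $T_l$ be the Chebyshev polynomial, and consider the Fejér polynomial

$$F(\mu)=\frac{1-T_l(1-2\mu/L)}{2l^2\mu/L}.$$

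It has degree $l-1$ and $F(0)=1$. On $[1+d,L]$ it satisfies $0\le F(\mu)\le(1+d)/(3\mu)$. With $r=1+\lceil\log_3(1+1/d)\rceil$, it follows that $\mu F(\mu)^r\le(1+d)3^{-r}\le d/3$ there.

Let $\xi_*$ solve (4.1). After at most $(l-1)r\le n_{\max}(d)$ steps, the residual norm is therefore at most $\frac d3\|\xi_*\|$. Then $\|\xi-\xi_*\|\le\frac13\|\xi_*\|$, so the residual norm is at most $\frac d2\|\xi\|$. Each step costs two products, and the evaluations of $E_j(\zeta)$ and $E_j(\eta_j)$ cost four more. □

### 4.2 Stages with several iterations

Here one extragradient prediction [10] is enough.

**Proposition 4.2.** *If $m_j\ge2$, then $\eta_j=\zeta+E_j(\zeta)/d$ satisfies (2.4). The stage costs four products.*

*Proof.* Run the stage with two inputs that differ by $\Delta\eta$. By (3.3) and (3.4), the values of $Qx$ at the $i$-th step differ by at most $i\gamma^2\|\Delta\eta\|$. By (2.7), the Lipschitz constant of $E_j$ is thus at most

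$$m_j+\tfrac12\gamma^2m_j(m_j+1)\le2\gamma^2m_j^2\le d/2 .$$

The left-hand side of (2.4) equals $\|E_j(\eta_j)-E_j(\zeta)\|$, so (2.4) holds. The stage consists of two evaluations of $E_j$. □

### 4.3 Total cost

**Theorem 4.3.** *Let Assumption 2.1 hold, let $\epsilon\in(0,1]$, and implement Step 1 as in Propositions 4.1 and 4.2. There is an absolute constant $C$ such that, for every $t\ge1$, the first $t$ iterates of Algorithm 1 cost at most*

$$C\min\Big\{\big(\gamma\epsilon^{-1/2}+\gamma^{1/2}\epsilon^{-1}\big)\,t^{3/4},\ \gamma t\log(2/\epsilon)\Big\}$$

*products with $Q$ or $Q^T$.*

*Proof.* The second bound follows from $d_j\ge4\theta^2$. For the first, put $\chi=\theta^2(k_{j-1}+9)$, so that $1+d_j=\sqrt{1+\chi}$. We claim that stage $j$ costs $\mathcal O(m_j\sqrt\rho\,\chi^{-1/4})$ products.

If $m_j=1$, then $d_j<4\rho$, and hence

$$n_{\max}(d_j)\le4\sqrt\rho\,(1+\chi)^{-1/4}\big(2+\log_3(1+1/d_j)\big).$$

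The last factor is bounded for $\chi\ge1$. For $\chi\le1$ it is $\mathcal O(\chi^{-1/4})$, because $d_j\ge\chi/3$. If $m_j\ge2$, the cost is four, while $m_j\ge\frac12\sqrt{d_j/\rho}$ and $d_j\ge\frac12\sqrt\chi$. This proves the claim in both cases.

Since $m_j\le k_{j-1}+9$, every $k\in I_j$ satisfies $k\le2(k_{j-1}+9)$. Stage $j$ therefore costs $\mathcal O\big(\sqrt{\rho/\theta}\sum_{k\in I_j}k^{-1/4}\big)$ products, and the stage containing $t$ ends by iteration $18t$. Summing and using $\sqrt{\rho/\theta}\le10\gamma\epsilon^{-1/2}+25\gamma^{1/2}\epsilon^{-1}$ completes the proof. □

**Remark 4.4.** The implementation needs neither $t$ nor $D$ in advance. It stores a fixed number of vectors and solves at most two $y$-subproblems per iteration.

## 5 A matching lower bound

A *deterministic matrix–vector method* receives $t$, $\gamma$, $\beta$, the initial data, and all data of (1.1) except $Q$. It may request products of $Q$ or $Q^T$ with arbitrary, adaptively chosen vectors. Its other computations and its memory are unrestricted. Deterministic block, deflated and recycled Krylov methods are all covered.

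### 5.1 The instances

Let $\beta=1$, $\delta=1/200$ and $\Gamma=\gamma/3$. Set

$$J=\Big\lfloor\frac{\sqrt t}{63}\Big\rfloor,\quad\ell_1=\big\lfloor\delta^2\Gamma t^{1/4}\big\rfloor,\quad\ell_2=\frac{\ell_1}{\delta^2},\quad\kappa=\sqrt{\frac{\ell_1}t},\quad N=\Big\lfloor\frac{J\ell_1}4\Big\rfloor,\quad M=J+2N+J\ell_2 .$$

There are absolute constants $t_0$ and $c>0$ such that $J\ge1$, $\ell_1\ge4$ and $N\ge c\gamma t^{3/4}$ whenever $t\ge t_0$ and $\gamma\ge1$. We assume $t\ge t_0$.

Let $\Omega=\frac{2\pi}t\operatorname{diag}(1,\dots,J)$ and $\omega=2\pi J/t$. Then $\omega t\ge1$, $t\omega^2/2\le\delta$ and $\kappa\le\Gamma$. Fix $V\in\mathbb R^{M\times J}$ with orthonormal columns, and let $a^0=J^{-1/2}\mathbf 1$. The only hidden datum is a matrix $Z\in\mathbb R^{M\times M}$ with $\|Z\|\le2$.

We construct instances with $D=1$ on which the exact ADMM reduces to

$$\begin{aligned}a^k-a^{k-1}&=\Omega\mu^k-\kappa V^Tr^k,&\qquad h^k-h^{k-1}&=\Gamma Z^Tr^k,\\\mu^k-\mu^{k-1}&=-\Omega a^k-\nu\mu^k,&r^k&=\kappa Va^k-\Gamma Zh^k.\end{aligned} \tag{5.1}$$

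Here $h^0=0$, $\mu^0=0$, $0\le t\nu\le\delta$, and $\|\hat u^k-u^\star\|_{\mathcal M}=\|(a^k,h^k,\mu^k)\|$.

*An instance of (1.1).* Let $x=(a,h)\in\mathbb R^J\times\mathbb R^M$, $Qx=\kappa Va-\Gamma Zh$, $q=0$ and $g=0$. The constraints are $x-y=0$ and $\Omega a=0$. Since $A^TA\succeq I$, we have $\|G\|\le\|Q\|\le\sqrt5\,\Gamma\le\gamma$. The origin is a KKT point. Start from $y^0=(a^0,0)$, $\lambda^0=0$ and $\eta^0=0$.

By admissibility, the multiplier of the first constraint is always zero, so $\hat y^k=\hat x^k$. Let $\mu^k$ be the multiplier of the second constraint. Then (3.1) and the multiplier update give (5.1) with $\nu=0$.

*A LASSO instance, for $t\le\gamma^2/1800$.* Let $n_1=J+M+1$, and fix a linear isometry $U$ from $\mathbb R^J\times\mathbb R^M$ onto $\mathbf 1^\perp\subset\mathbb R^{n_1}$. Write $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^J$, with $x_1=\varsigma\mathbf 1/\sqrt{n_1}+U(a,h)$. Define

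$$Qx=\big(\Gamma\varsigma,\ \Gamma(x_2-\Omega a),\ \kappa Va-\Gamma Zh\big),\qquad q=\big(2\sqrt{n_1}(\Gamma+\Gamma^{-1}),\,0,\,0\big),\qquad\tau=2 .$$

Then $\|Q\|\le\sqrt7\,\Gamma\le\gamma$. A KKT point is given by $x^\star=y^\star=(2\cdot\mathbf 1,0)$ and $\lambda^\star=(-2\cdot\mathbf 1,0)$. Start from

$$y^0=y^\star+(U(a^0,0),0),\qquad\lambda^0=\lambda^\star,\qquad\eta^0=Qx^\star=(2\Gamma\sqrt{n_1},0,0).$$

These data do not depend on $Z$, and $u^0$ is admissible.

By (3.6), all exact iterates are within distance one of $u^\star$. Hence $\hat y_1^k>0$ and $\|\hat\lambda_2^k\|_\infty<2$. Admissibility forces $\hat\lambda_1^k=-2\cdot\mathbf 1$ and $\hat y_2^k=0$. With $\mu^k=\hat\lambda_2^k$, the multiplier update gives $\hat x_1^k=\hat y_1^k$ and $\hat x_2^k=\mu^{k-1}-\mu^k$. Equation (3.1) becomes

$$Q^TQ(\hat x^k-x^\star)=(\hat y_1^{k-1}-\hat y_1^k,\ \mu^k).$$

Its second block is $\Gamma^2(\hat x_2^k-\Omega a^k)=\mu^k$, which is the equation for $\mu^k$ in (5.1) with $\nu=\Gamma^{-2}\le\delta/t$. Its first block keeps $\varsigma$ constant and gives the equations for $a^k$ and $h^k$.

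In both cases, a product with $Q$ or $Q^T$ is determined by one product with $Z$ or $Z^T$. Also, (3.6) gives $\|(a^k,h^k,\mu^k)\|\le1$ for all $k$, and

$$\|\hat u^t-u^\star\|_{\mathcal M}^2\le1-2\mathcal E,\qquad\text{where }\mathcal E:=\sum_{k=1}^t\|r^k\|^2. \tag{5.2}$$

### 5.2 A resisting oracle

We build $Z$ while the method runs, following the resisting-oracle principle [13]. The trace computation below is analogous to the expected return time formula for unitary walks in [8].

**Proposition 5.1.** *Any $N$ adaptive requests for products with $Z$ or $Z^T$ can be answered so that the following holds. For each $\ell\in\{\ell_1,\ell_2\}$, there is a matrix $Z$ with $\|Z\|\le2$ that agrees with all the answers and has these two properties.*

*(i) There is a matrix $[V_0,\dots,V_\ell]$ with orthonormal columns and $V_0=V$ such that, with $V_{-1}=0$,*

$$ZV_i=V_i-V_{i+1},\qquad Z^TV_i=V_i-V_{i-1}\qquad(0\le i<\ell).$$

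*(ii) There is $\Xi\in\mathbb R^{M\times J}$ with $Z^T\Xi=0$, $V^T\Xi=I$ and $\|\Xi\|_F^2\le J+2N+J\ell$.*

*Proof.* We maintain two orthonormal families $(\varphi_i)$ and $(\psi_i)$, initially empty. Let $\mathcal S$ be the span of both families and the columns of $V$. Put

$$P=\sum_i\varphi_i\varphi_i^T,\qquad W=\sum_i\psi_i\varphi_i^T,\qquad Z=P-W .$$

To *process* a vector $\xi$, do nothing if $P\xi=\xi$. Otherwise append $\varphi=(\xi-P\xi)/\|\xi-P\xi\|$, and append a unit vector $\psi$ orthogonal to $\varphi$ and to the current $\mathcal S$. All vectors appended later are orthogonal to $\xi$. Hence $W\xi$, $Z\xi$ and $Z^T\xi$ never change again.

We answer each request after processing its vector. After the last request, for $i=0,\dots,\ell-1$, we process the columns of $V_i$ and set $V_{i+1}=WV_i$. Processing raises $\dim\mathcal S$ by at most two, and by at most one if $\xi\in\mathcal S$. Thus $\dim\mathcal S\le J+2N+J\ell\le M$, and the construction fits in $\mathbb R^M$.

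For the final matrices we have $W^TW=P$ and $W^TV=0$; in particular $\|Z\|\le2$. Also $PV_i=V_i$ and $W^TV_{i+1}=V_i$ for $i<\ell$. For $i\le i'\le\ell$, it follows that $V_i^TV_{i'}=V^TV_{i'-i}$, which equals $I$ if $i=i'$ and $0$ otherwise. This proves (i).

For (ii), we work on $\mathcal S$, which is invariant under $W$ and $W^T$. Since $\psi_i\perp\varphi_{i'}$ for $i'\le i$, the operator $W$ is nilpotent. Let $Y=(I-W)^{-1}$ and $\Xi=YV$. Then

$$Z^T\Xi=W^T(W-I)YV=0,\qquad V^T\Xi=V^T(I+WY)V=I .$$

Finally, $VV^T\preceq I-WW^T$ and $\operatorname{tr}Y=\dim\mathcal S$. Therefore

$$\|\Xi\|_F^2\le\operatorname{tr}\big(Y(I-WW^T)Y^T\big)=\operatorname{tr}(Y+Y^T-I)=\dim\mathcal S .\qquad\square$$

### 5.3 Separating the two trajectories

We first compare (5.1) with the undamped rotation $\bar w^k=e^{-\mathrm ik\Omega}a^0\in\mathbb C^J$. Put

$$\alpha=\kappa\sqrt{t/\ell},\qquad\vartheta=\omega\ell^2/\Gamma^2 .$$

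For $\ell=\ell_1$ we have $\alpha=1$ and $\vartheta\le\delta^4$. For $\ell=\ell_2$ we have $\alpha=\delta$ and $\vartheta\le1$.

**Proposition 5.2.** *For either matrix of Proposition 5.1 and all $k\le t$,*

$$\|a^k+\mathrm i\mu^k-\bar w^k\|\le2\delta+\alpha\sqrt{\mathcal E}+3\alpha\sqrt\vartheta .$$

*Proof.* Let $h_i^k=V_i^Th^k$ and $r_i^k=V_i^Tr^k$. By (5.1) and property (i), for $i<\ell$ we have

$$h_i^k-h_i^{k-1}=\Gamma(r_i^k-r_{i+1}^k),\qquad\Gamma h_i^k=\kappa a^k-\sum_{i'\le i}r_{i'}^k. \tag{5.3}$$

Define

$$\phi^k=\frac\kappa\Gamma\sum_{i=0}^{\ell-1}\Big(1-\frac i\ell\Big)h_i^k,\qquad f^k=\frac\kappa\ell\sum_{i=1}^\ell r_i^k .$$

The first identity in (5.3) gives $\phi^k-\phi^{k-1}=\kappa r_0^k-f^k$. Hence $w^k=a^k+\phi^k+\mathrm i\mu^k$ satisfies $w^0=\bar w^0$ and

$$(I+\mathrm i\Omega)w^k=w^{k-1}-f^k+\mathrm i\Omega\phi^k-\mathrm i\nu\mu^k .$$

We have $\|(I+\mathrm i\Omega)\bar w^k-\bar w^{k-1}\|\le\omega^2/2$ and $\|(I+\mathrm i\Omega)^{-1}\|\le1$. Since $t\omega^2/2+t\nu\le2\delta$, it follows that

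$$\max_{k\le t}\|w^k-\bar w^k\|\le2\delta+\sum_{k=1}^t\|f^k\|+\omega\sum_{k=1}^t\|\phi^k\|.$$

Because $\|f^k\|\le\kappa\|r^k\|/\sqrt\ell$, the first sum is at most $\alpha\sqrt{\mathcal E}$. The second identity in (5.3) gives $\|\phi^k\|\le\kappa\ell\,\Gamma^{-2}(\kappa+\sqrt\ell\|r^k\|)$, so

$$\omega\sum_{k=1}^t\|\phi^k\|\le\vartheta\big(\alpha^2+\alpha\sqrt{\mathcal E}\big)\le2\alpha\sqrt\vartheta .$$

Finally, $\|h^k\|\le1$ gives $\|\phi^k\|\le\kappa\sqrt\ell/\Gamma=\alpha\sqrt{\vartheta/(\omega t)}\le\alpha\sqrt\vartheta$. The assertion follows from $a^k+\mathrm i\mu^k=w^k-\phi^k$. □

**Theorem 5.3.** *There are absolute constants $c>0$ and $t_0$ with the following property. Let $\gamma\ge1$ and $t\ge t_0$, and consider a deterministic matrix–vector method that uses at most $c\gamma t^{3/4}$ products. There is an instance of (1.1) satisfying Assumption 2.1, with $\|G\|\le\gamma$, $D=1$ and dimensions $\mathcal O(\gamma t^{3/4})$, on which its output $u$ satisfies*

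$$\|u-\hat u^t\|_{\mathcal M}>1/40 .$$

*If $t\le\gamma^2/1800$, the instance can be chosen to be a LASSO problem.*

*Proof.* Run the method against the oracle of Proposition 5.1. It returns the same output for $\ell=\ell_1$ and $\ell=\ell_2$. The two instances also share $u^\star$ and the seminorm.

For $\ell=\ell_2$, Proposition 5.2 and $\|\bar w^t\|=1$ give

$$\|\hat u^t-u^\star\|_{\mathcal M}\ge1-6\delta=0.97 .$$

For $\ell=\ell_1$, let $\bar a^k=\operatorname{Re}\bar w^k=\cos(k\Omega)a^0$. Proposition 5.2 gives $\|a^k-\bar a^k\|\le3\delta+\sqrt{\mathcal E}$. Since $J<t/2$, orthogonality of the discrete cosines yields

$$\sum_{k=1}^t\bar a^k(\bar a^k)^T=\frac t{2J}I .$$

In particular, $\sum_k\|\bar a^k\|^2=t/2$ and $\sum_k\|\bar a^k\|\le t/\sqrt2$. By property (ii), $\Xi^Tr^k=\kappa a^k$ and $\|\Xi\|_F^2\le2J\ell_1$. Therefore

$$\kappa t\Big(\frac12-\frac{3\delta+\sqrt{\mathcal E}}{\sqrt2}\Big)\le\kappa\sum_{k=1}^t\langle\bar a^k,a^k\rangle=\sum_{k=1}^t\langle\Xi\bar a^k,r^k\rangle\le\sqrt{\frac t{2J}}\,\|\Xi\|_F\sqrt{\mathcal E}\le\kappa t\sqrt{\mathcal E}.$$

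It follows that $\sqrt{\mathcal E}\ge0.286$, and (5.2) gives

$$\|\hat u^t-u^\star\|_{\mathcal M}\le0.915 .$$

The two exact iterates are thus at least $0.055$ apart. No output is within $1/40$ of both. □

Theorems 3.4, 4.3 and 5.3 together answer the question posed in the introduction.

**Corollary 5.4.** *Fix $\epsilon\in(0,1/40]$. Consider the instances of (1.1), of arbitrary dimension, that satisfy Assumption 2.1 and $\|G\|\le\gamma$. The least worst-case number of products with which a deterministic matrix–vector method can approximate $\hat u^t$ to within $\epsilon D$ is $\Theta(\gamma t^{3/4})$, uniformly in $\gamma\ge1$ and $t\ge t_0$. The same holds for the LASSO when $t_0\le t\le\gamma^2/1800$.*

**Remark 5.5.** The lower bound concerns reproducing the ADMM, and solving the problem can be cheaper. For the LASSO, $i$ iterations of FISTA from $y^0$ give an objective gap of at most $2\|Q\|^2\|y^0-x^\star\|^2/(i+1)^2$ [1]. A gap of $D^2/t$ therefore costs only $\mathcal O(\gamma\sqrt t)$ products, which is smaller by a factor of order $t^{1/4}$.

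## 6 Conclusions

We have determined the order of the worst-case deterministic matrix–vector cost of following the exact ADMM for (1.1) to a fixed relative accuracy $\epsilon\le1/40$. A growing shift of the Woodbury system lets the inner work decay like $k^{-1/4}$ while preserving convergence, and no deterministic reuse of earlier products improves the resulting order $\gamma t^{3/4}$.

The results are worst-case statements in exact arithmetic. The constants have not been optimized, and $t_0$ in particular is large. We have not determined the sharp dependence on $\epsilon$, the cost for randomized methods, or the cost for the LASSO when $t$ is much larger than $\gamma^2$.
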